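\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{url}

\newtheorem{kq}{Key Question}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{One Motivated Member Makes a Large Self-Funded Crowd Accurate in Every Equilibrium, Even with Hidden Cartels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Information Elicitation Without Verification (IEWV), crowd members pay for their own incentives and care whether the team solution is right. Mechanisms without verification have two standard weaknesses: they admit equilibria in which nobody works, and colluders can exploit them. We determine when a large decentralized crowd can remove both. We use the binary task of Chen, Huang, and Huang, with $n$ members, a uniform prior, hidden effort of cost $c$, conditionally independent signals of accuracy $a\in(1/2,1)$, and valuations between two positive constants. If a known member has valuation above $c/(a-1/2)$, then one finite, budget-balanced mechanism has error $O(\log n/n)$ and $O(\log n)$ expected efforts in \emph{every} Bayesian Nash equilibrium. Social welfare is within $O(\log n)$ of that of a free and perfect answer, and no procedure improves this order. The guarantee holds for every common prior over hidden cartels, of any number and size, that pool money and signals. It also allows correlation devices that carry no information about the truth or the signals. We assume that cartels form independently of the mechanism's lotteries, that signals are not passed between cartels, and that each member pays a mandatory contribution of $O(\log^3 n/n)$. Conversely, if no valuation exceeds $c/(a-1/2)$, then every finite mechanism has an equilibrium with accuracy $1/2$, whatever its budget.
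\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivations}

A crowd can answer a question far more accurately than any of its members, provided that enough of them investigate it and report what they find. When the answer can never be checked, rewards can depend only on the reports. Designing such rewards is the problem of Information Elicitation Without Verification (IEWV), also called peer prediction \cite{mrz}.

Two obstacles are well known. First, if members care only about their payments, there is always an uninformative equilibrium \cite{waggoner}. The usual responses are to make truthful reporting the best-paid equilibrium \cite{shnayder,kong}, or to bring back some verification through spot checks \cite{gao}. Second, members can collude. Guarantees against collusion typically bound the coalition size or assume some honest reporters \cite{jurca,han}. Some restriction is unavoidable when an outside party pays, since the whole crowd can fabricate its reports and share the money.

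Chen, Huang, and Huang \cite{source} introduced a decentralized version of IEWV, in which members value the accuracy of the team solution and fund the rewards themselves (see also \cite{journal}). They solve a two-member game under equal allocation, output agreement, and the Shapley value. For sufficiently heterogeneous valuations the Shapley value does best, but it requires effort to be observable. Their model raises a more basic question. A self-funded crowd has no outside party to exploit, and its members dislike uninformative outcomes. Can it therefore escape both obstacles?

Caring about the answer is not obviously enough. Members of a committee free-ride on one another's effort \cite{persico,gerardi}, and informed members need not vote sincerely \cite{austen}. A few colluders with small stakes may also prefer winning a reward to getting the answer right.

The closest results that we know leave the question open. Pei and Strulovici \cite{pei} show that an equilibrium without learning exists when learning costs exceed a cutoff. They also obtain implementation in all equilibria by leaving the decision to one agent with suitable preferences. In our setting one member alone has accuracy only $a$. Camara, Immorlica, and Lucier \cite{camara} combine voting with subsidized betting in a more general model of costly learning. Their mechanism is nearly efficient in favorable equilibria, while its guarantee over all equilibria is the value of the best uninformed decision. Here that benchmark is a coin toss.

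This paper answers the following questions.

\begin{kq}
When can a large crowd, with no outside money and no way to verify effort or truth, be nearly efficient in every equilibrium?
\end{kq}

\begin{kq}
Can the same guarantee hold when unknown groups of members, of any size, collude?
\end{kq}

\subsection{Key Contributions}

Our results concern the binary model of Section~\ref{sec:model}. The signal accuracy $a$, the effort cost $c$, and the valuation range $[V_L,V_H]$ are fixed, and the crowd size $n$ is large. A known member $H$ has valuation $V_H$. Contributions are mandatory, and a mechanism may use sealed messages and private lotteries.

\begin{itemize}
\item \textit{An Exact Threshold}: Accuracy tending to one can be guaranteed in every equilibrium of a finite mechanism if and only if
\begin{equation}\label{eq:threshold}
c<\left(a-\tfrac12\right)V_H .
\end{equation}
This says that $H$ would work if she had to decide alone. The total valuation of the crowd plays no part in the condition (Theorems~\ref{thm:main} and \ref{thm:limits}).

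\item \textit{Hidden Collusion}: Under \eqref{eq:threshold}, a single mechanism works for every distribution of cartels that is independent of its lotteries. Cartels share money and signals internally, but not with one another. Neither the mechanism nor the other members need to know who colludes, and no member is assumed honest.

\item \textit{Optimal Order with a Small Pool}: Under \eqref{eq:threshold}, every equilibrium has welfare $\sum_mV_m-O(\log n)$. Even obedient members must lose $\Omega(\log n)$. The mechanism is exactly budget balanced, and each member contributes $O(\log^3n/n)$.

\item \textit{The Role of the Motivated Member}: Without collusion, $H$ works with probability only $n^{-2}$ in every equilibrium (Corollary~\ref{cor:single}). Her willingness to work is what removes the bad equilibria.
\end{itemize}

Several ingredients are borrowed. Rare dictatorships backed by small fines come from Abreu and Matsushima \cite{abreu}. Betting on a vote to induce learning appears in \cite{camara}, and self-financed scoring appears in \cite{lambert}. Our smoothed majority is an instance of the exponential mechanism \cite{mcsherry}. Chen and Micali \cite{chenmicali} design auctions in which coalitions disclose themselves. The necessity of \eqref{eq:threshold} is the impossibility result of \cite{waggoner,pei} with the exact constant for this model. Our main contribution is its sufficiency.

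Section~\ref{sec:model} gives the model and the mechanism. Section~\ref{sec:NE} analyzes all equilibria. Section~\ref{sec:comparison} proves the performance guarantee and the matching limits. Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

We keep the task, effort technology, and payoffs of \cite{source}, and allow $n$ members and general mechanisms. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $a,c,V_L,V_H$. Table~\ref{tbl:notation} collects the notation.

\subsection{Members' Decisions and Payoffs}

\subsubsection{Task and Members}
The ground truth $x$ is uniform on $\{1,-1\}$ and is never revealed. A set $\mathcal M$ of $n$ members must produce a team solution $x_T\in\{1,-1\}$. Its \emph{error} is
\[
\Pr(x_T\ne x)=\tfrac12\left(1-\E[xx_T]\right).
\]
Member $m$ has valuation $V_m\in[V_L,V_H]$, where $V_L>0$. A known member $H$ has valuation $V_H$.

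\subsubsection{Effort Exertion}
Member $m$ can exert effort ($e_m=1$) at cost $c>0$ to see a signal $s_m\in\{1,-1\}$. We also say that she \emph{buys} the signal. Given $x$, the signals are independent and $\Pr(s_m=x\mid x)=a\in(1/2,1)$. Effort and signals are hidden. Write
\[
\mu=2a-1,\qquad \lambda=a/(1-a).
\]

\subsubsection{Payoffs and Welfare}
With net transfer $t_m$, member $m$ receives
\[
U_m=V_m\ind\{x_T=x\}+t_m-ce_m .
\]
If transfers sum to zero, expected social welfare is $\sum_mV_m-R$, where the \emph{shortfall} is
\begin{equation}\label{eq:shortfall}
R=\Pr(x_T\neq x)\sum_mV_m+c\,\E\sum_me_m .
\end{equation}

\subsubsection{Cartels}
A \emph{cartel} $S\subseteq\mathcal M$ acts as one player. It maximizes the sum of its members' expected payoffs and sees all that they see. It may buy their signals one at a time, adaptively. Its valuation is $V_S=\sum_{m\in S}V_m$. Its \emph{loss} is $V_S\ind\{x_T\neq x\}$ plus its effort costs. A member who does not collude is a cartel of size one.

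\begin{defin}[Environment]
An environment is a finitely supported joint distribution of a partition of $\mathcal M$ into cartels and of two private observations for each cartel, one received at the start of each stage. It is independent of $(x,(s_m)_m)$ and of the mechanism's lotteries.
\end{defin}

The environment is a common prior for the members and is unknown to the mechanism. Each cartel knows its own membership. The observations may reveal anything or nothing about other cartels, and they may serve as correlation devices. Distinct cartels have no other way to communicate outside the mechanism.

\subsubsection{Deciding Alone}
In its \emph{solo problem}, a cartel buys signals and then chooses $x_T$, so as to minimize its expected loss. We will use Hoeffding's inequality \cite{hoeffding}: a sum of at most $t$ independent variables in $[-1,1]$ falls below its mean by $d>0$ or more with probability at most $\exp(-d^2/2t)$.

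\begin{lem}[Solo Problem]\label{lem:solo}
There are a constant $C\ge V_H$ and a number $\Lambda=\Theta(\log n)$ such that, for every cartel $S$, every optimal solo plan has expected loss at most $\Lambda$ and error at most $C/V_S$.
\end{lem}

\begin{proof}
Let $\Phi=V_H\max_{t\ge1}t\exp(-\mu^2t/2)$. The majority of $t$ signals errs or ties with probability at most $\exp(-\mu^2t/2)$. Taking $t=\min\{|S|,\lceil2\mu^{-2}\ln n\rceil\}$ gives the first claim with
\[
\Lambda=c\lceil2\mu^{-2}\ln n\rceil+\Phi+V_H .
\]

Call the absolute value of the sum of the observed signals the \emph{lead}. At lead $\ell$, the best answer is wrong with posterior probability $\pi_\ell=1/(1+\lambda^\ell)$. Since $\ell\pi_\ell$ is bounded, there is a constant $\alpha>0$ with
\[
(c/\mu)(d+2\ell\pi_\ell)\le\alpha\lambda^d/4\qquad\text{for all }d\ge1,\ \ell\ge0 .
\]
Put $C=\max\{V_H,2(\lambda\alpha+\Phi)\}$. If $V_S<\alpha$, the second claim is trivial. Otherwise let $\ell^*\ge0$ be the largest integer with $V_S\lambda^{-\ell^*}\ge\alpha$.

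Take an optimal plan, with error $\varepsilon$. Modify it as follows: whenever it stops at a lead $\ell<\ell^*$, continue until the lead is $\ell^*$ or the signals run out, and give the best answer. At such a stop, $x$ times the signal sum has conditional mean $\ell(1-2\pi_\ell)$. This quantity drifts upward by $\mu$ per signal and ends at most at $\ell^*$. By optional stopping, the expected extra cost is at most
\[
(c/\mu)(\ell^*-\ell+2\ell\pi_\ell)\le\alpha\lambda^{\ell^*-\ell}/4\le V_S\pi_\ell/2 .
\]
The total extra cost is therefore at most $V_S\varepsilon/2$. The modified plan has error $\varepsilon'\le\lambda^{-\ell^*}+\exp(-\mu^2|S|/2)$, so $V_S\varepsilon'\le\lambda\alpha+\Phi$. Optimality gives $V_S\varepsilon\le V_S\varepsilon'+V_S\varepsilon/2$, and hence $V_S\varepsilon\le C$.
\end{proof}

\subsection{Two-Stage Game Formulation}

A \emph{finite mechanism} exchanges messages from finite sets with the members for finitely many rounds. It computes $x_T$ and the transfers from these messages and its own lotteries. The available messages do not depend on effort. The mechanism is a rule fixed in advance, and it has no information of its own about $x$.

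Stage~I takes place before the task is released, so no signal can be bought in it. The task is released in Stage~II. From then on, a cartel can buy signals at any time.

\begin{defin}[Equilibrium]
A mechanism and an environment define a finite Bayesian game whose players are the possible cartels. An equilibrium is a Bayesian Nash equilibrium of this game, possibly in mixed strategies.
\end{defin}

Equilibria exist because the game is finite. We use no refinement and no symmetry assumption.

\begin{table}[t]
\centering
\caption{Key Notations.}\label{tbl:notation}
\begin{tabular}{|c|l|}
\hline
$x,\ x_T$ & Ground truth and team solution\\ \hline
$\mu,\ \lambda$ & $2a-1$ and $a/(1-a)$\\ \hline
$V_S$ & Total valuation of cartel $S$\\ \hline
$\Lambda,\ C$ & Bounds for the solo problem\\ \hline
$\cP,\ \cP^+$ & Panel of $K$ members, and $\cP\cup\{H\}$\\ \hline
$b,\ \rho$ & Unit payments for bids and resignations\\ \hline
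$y_i,\ r_i$ & Opinion and vote of juror $i$\\ \hline
$g,\ z$ & Tally and reference answer\\ \hline
$B$ & Bound on a juror's Stage II transfer\\ \hline
$u$ & A cartel's posterior mean of $x$\\ \hline
\end{tabular}
\end{table}

\subsection{Incentive Allocation Mechanism}

A natural first attempt is to let $H$ decide alone with a small probability $\delta$, and to score the others against her answer on those occasions. This spot check adds an error of order $\delta$ and needs rewards of order $c/\delta$. For shortfall $O(\log n)$, the rewards would be nearly linear in $n$. Moreover, a small cartel containing $H$ and a scored member could rig the check.

Our mechanism instead refers the task to $H$ when uninformed members ask for it, and it pays colluders to step aside. We call it the \emph{Referral Mechanism}. Its parameters are
\begin{gather*}
k=\lceil2560\,\mu^{-2}\ln n\rceil,\qquad K=4k+2,\qquad \kappa=\mu/128,\\
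\delta=n^{-2},\qquad\gamma=n^{-3},\qquad\beta=512\,c/\mu^8,\qquad B=8\beta+1,\\
b=\Lambda+B+2C,\qquad\rho=b+B+\Lambda+2 .
\end{gather*}
Fix also a finite grid $\mathcal G\subset[-1,1]$ that has a point within $\mu^4/16$ of every point of $[-1,1]$. All messages are sealed, and transfers are disclosed only at the end.

\subsubsection{Stage I (Choosing Who Decides)}
A \emph{panel} $\cP$ of $K$ members is drawn uniformly from $\mathcal M\setminus\{H\}$ and announced. Let $\cP^+=\cP\cup\{H\}$. Each panelist may take either, both, or neither of two actions.
\begin{itemize}
\item She may \emph{resign} in favor of another member of $\cP^+$. She pays $(K+1)\rho$, and every member of $\cP^+$ pays a further $\rho$. The named member receives the total $2(K+1)\rho$.
\item She may \emph{bid}. She pays $b$ to every other member of $\cP^+$.
\end{itemize}
With probability $\delta$ all bids are \emph{set aside}, although they are still paid for. Otherwise they \emph{stand}. If some bid stands, a uniformly random bidder becomes the \emph{sole decider}.

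If no bid stands, the \emph{default procedure} applies. When at least $2k+1$ panelists have not resigned, the first $2k+1$ of them, in a fixed order, form a \emph{jury}. Otherwise a uniformly random resigner becomes the sole decider. Only the name of the decider, or the list of jurors, is announced.

\subsubsection{Stage II (Solving the Task)}
A sole decider chooses $x_T$, and there are no further transfers. If there is a jury, the jurors simultaneously submit
\begin{itemize}
\item an \emph{opinion} $y_i\in\{-1,0,1\}$ and a \emph{vote} $r_i\in\{-1,0,1\}$;
\item a choice of whether to \emph{object};
\item two \emph{forecasts} $\hat g_i,\hat z_i\in\mathcal G$.
\end{itemize}
The jurors are then divided uniformly at random into one \emph{chair} $f$, $k$ \emph{voters}, and $k$ \emph{forecasters}. The \emph{tally} is
\[
g=\tanh\Big(\kappa\sum_{i\text{ voter}}r_i\Big).
\]
The team solution comes from one of three branches.
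\begin{itemize}
\item With probability $\delta$, $H$ is \emph{asked}.
\item With probability $\delta$, the chair is \emph{followed}.
\item With probability $1-2\delta$ (the \emph{main branch}), the chair is followed if she objects. If she does not, $x_T\in\{1,-1\}$ is drawn with mean $g$.
\end{itemize}
Following the chair means setting $x_T=y_f$ if $y_f\ne0$. If $y_f=0$, it means asking $H$ with probability $\mu/2$ and tossing a fair coin otherwise. When $H$ is asked, she is told only that fact. She may then exert effort, and her answer $h\in\{1,-1\}$ becomes $x_T$.

The \emph{reference answer} is $z=h$ if $H$ is asked, and $z=y_f$ otherwise. Each forecaster $i$ pays
\[
\beta\left[(\hat g_i-g)^2+(\hat z_i-z)^2\right],
\]
shared equally among the other forecasters. Each voter with $r_i\neq y_i$ pays a fine $\gamma$, shared equally among the forecasters. Thus a juror's Stage~II transfer lies in $[-B,B]$. The chair and $H$ have no Stage~II transfer.

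\subsubsection{Mechanism Properties}
The mechanism is finite, and its transfers sum to zero after every play. A member of $\cP^+$ pays at most $W=(2K+1)\rho+Kb+B$. To express the mechanism through an incentive pool as in \cite{source}, let every member contribute
\begin{equation}\label{eq:D}
D=(K+1)W/n=O(\log^3n/n).
\end{equation}
Each member of $\cP^+$ receives $W$ plus her net transfer. The pool is then fully allocated in nonnegative shares, and nobody ever loses more money than $D$. The amounts $D$ and $W$ do not depend on actions, so we omit them from incentive comparisons.

\section{Equilibrium Analysis}\label{sec:NE}

Throughout this section, assume \eqref{eq:threshold}, and fix an environment and an equilibrium of the Referral Mechanism. Put $\eta=n^{-5}$. Take $n$ large enough that
\begin{gather*}
n\ge\max\{K+2,\,3V_H\},\qquad\Lambda\ge2B+1,\\
\gamma<\frac{V_L\delta\mu^2}{4(2k+1)},\qquad2\eta<\min\{1-a,\tfrac14\}.
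\end{gather*}

We view a mixed strategy as a private draw of a pure plan. A plan drawn with positive probability cannot be improved at any information set reached with positive probability. The \emph{state} $\omega$ consists of the realized environment, the plans, and the panel. It determines all Stage~I messages and is independent of $(x,(s_m)_m)$. We consider only states of positive probability. A cartel's \emph{type} at a given stage is all that it knows before buying signals, including its plan.

We use two facts about a cartel's posterior mean $u$ of $x$.
\begin{itemize}
\item[(F1)] If its observed signals sum to $\sigma$, then $u=\tanh(\frac\sigma2\ln\lambda)$. So $u=0$ or $|u|\ge\mu$. A signal history with $u=0$ is equally likely under both values of $x$. Given the cartel's type and signal history, $x$ and $\omega$ are independent.
\item[(F2)] A pure plan that buys at least one signal stops with $\E|u|\ge\mu$. Indeed, $|u|$ is a submartingale and equals $\mu$ after the first signal.
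\end{itemize}

The panel is \emph{captured} if one cartel contains $\cP^+$. Every cartel that meets $\cP^+$ knows whether this is so. In this section we consider uncaptured states only.

\subsection{Equilibrium Resignations}

Call a panelist \emph{lone} if her cartel contains no other member of $\cP^+$. Her cartel may still be very large.

\begin{thm}[Colluders Resign]\label{thm:resign}
At every uncaptured state, the panelists who resign are exactly those who are not lone.
\end{thm}

\begin{proof}
Consider a cartel with $j\le K$ members in $\cP^+$. A resignation by one of its panelists earns it $(K+1-j)\rho$ if the named member belongs to it, and costs it $(K+1+j)\rho$ otherwise. A bid costs it $(K+1-j)b$.

If $j=1$, call its panelist \emph{wrong} if she resigns. If $j\ge2$, call a panelist of the cartel wrong unless she resigns in favor of a fellow member. Suppose that some type of the cartel has $\nu\ge1$ wrong panelists. Let it deviate as follows. It corrects all $\nu$ choices. It keeps its bids, and adds one if it had none. In Stage~II it solves its solo problem if it supplies the sole decider, and otherwise buys nothing.

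Its Stage~I transfers rise by at least $(K+1-j)(\nu\rho-b)\ge\nu\rho-b$.

Its Stage~II transfers fall by at most $\nu B$. Indeed, if $j\ge2$, it had at most $\nu$ jurors and now has none. If $j=1$, it had none and now has at most one.

It remains to bound its loss. If the bids stand, a bidder now decides. Each outside bidder is drawn with no greater probability than before. She sees the same announcement as before, so she has the same error. If the cartel's own bidder is drawn, its expected loss is at most $\Lambda$. If the bids are set aside, its expected loss is at most $nV_H+\Lambda$. Since losses are nonnegative, its expected loss rises by at most $\Lambda+\delta nV_H\le\Lambda+1$.

The deviation gains at least $\nu(\rho-B)-b-\Lambda-1\ge1$, a contradiction.
\end{proof}

A resignation is a subsidized gift, so it is profitable only when giver and recipient share a budget. The option to bid ensures that concern for accuracy never outweighs this incentive, however large the cartel's stake.

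\subsection{Equilibrium of the Jury}

Condition on the event that the panel is uncaptured and a given jury is announced. By Theorem~\ref{thm:resign}, the jurors and $H$ belong to $2k+2$ different cartels. We identify each of them with her cartel, so a juror may have many signals and a valuation as large as $nV_H$. Let $\tau_i$ be the type of juror $i$, and let $u_i$ be her posterior mean when she stops buying signals. We set $\sgn0=0$.

\begin{lem}[Sincere Opinions]\label{lem:opinion}
Every juror reports $y_i=\sgn u_i$. Member $H$ buys nothing unless asked, and when asked she solves her solo problem. The answer $h$ that she would give satisfies $\E[xh\mid\omega]\ge\mu$. Given $\omega$ and the roles, the event that she is asked is independent of $(x,h)$.
\end{lem}

\begin{proof}
A juror's opinion matters to her only through the fine $\gamma$, and through $x_T$ when she is the chair and is followed. The latter event has probability at least $\delta/(2k+1)$. Suppose that another opinion raises the conditional mean of $xx_T$ in that event by at least $\mu^2/2$. Switching to it gains at least
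\[
\frac{V_L\delta\mu^2}{4(2k+1)}-\gamma>0 .
\]
So no such opinion exists.

If $u_i\neq0$, the opinion $\sgn u_i$ gives mean $|u_i|\ge\mu$. The opposite opinion gives a negative mean, and the opinion $0$ gives at most $\mu/2$, whatever $H$ does. Hence $y_i=\sgn u_i$ whenever $u_i\ne0$.

It follows that $y_f=0$ only after histories with $u_f=0$. By (F1), given $\omega$ and the roles, the event that $H$ is asked is independent of $x$ and of her signals. Its probability lies in $[\delta,\delta+\mu/2]\subset(0,1)$. Buying signals before being asked is therefore strictly worse than waiting. Once asked, she faces her solo problem. By \eqref{eq:threshold}, one signal is strictly better than none. So (F2) gives $\E[xh\mid\omega]\ge\mu$.

Finally, let $u_i=0$. A nonzero opinion gives mean $0$. By (F1), the opinion $0$ gives mean at least $(\mu/2)\mu$. Hence $y_i=0$.
\end{proof}

\begin{lem}[Effort Exertion]\label{lem:effort}
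Every juror buys at least one signal. Moreover, for every $\omega$ and both values of $x$,
\begin{equation}\label{eq:competent}
\E[xy_i\mid\omega,x]\ge\mu/2 .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: An informative target induces effort.} Fix $\tau_i$ and a target $\xi\in\{g,z\}$. Let
\[
M_\xi=\E[x\xi\mid\tau_i,\ i\text{ is a forecaster}].
\]
We claim that if $M_\xi\ge\mu^2/2$, then $i$ stops only when she has no signals left or when $1-u_i^2<\mu/4$.

When $i$ is a forecaster, her messages do not affect $\xi$. Also, $\xi$ is then independent of her signals given $\tau_i$ and $x$. So at posterior mean $u$, her conditional mean of $\xi$ is a constant plus $M_\xi u$. A further signal $s$ moves $u$ to some $u'$ that is affine in $s$. Conditionally on her history,
\[
\Var(u')=\frac{\Cov(x,s)^2}{\Var(s)}\ge\mu^2(1-u^2)^2 .
\]
Suppose that she stops with a signal left and $1-u^2\ge\mu/4$. Her current mean squared forecast error is at least the conditional variance of $\xi$. Let her buy one more signal and change only her forecast of $\xi$, to the grid point nearest the new conditional mean. Her mean squared forecast error falls by at least
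\[
M_\xi^2\Var(u')-\frac{\mu^8}{256}\ge\frac{\mu^8}{64}-\frac{\mu^8}{256}=\frac{3\mu^8}{256}.
\]
She is a forecaster with probability at least $1/3$. So she gains at least $\beta\mu^8/256-c=c>0$, which proves the claim.

\emph{Step 2: A juror who buys nothing objects.} Suppose that type $\tau_i$ neither buys a signal nor objects. Then $y_i=0$. As chair in the main branch, she could secure $\E[xx_T]\ge\mu^2/2$ by objecting, with no effect on her transfer. Hence
\[
\E[xg\mid\tau_i,\ i\text{ is the chair}]\ge\mu^2/2 .
\]
Whether $i$ is the chair or a forecaster, the voters form a uniform $k$-subset of the other jurors. Thus $M_g\ge\mu^2/2$. Since $u_i=0$, this contradicts Step~1.

\emph{Step 3: The reference answer is informative at every state.} Fix $\omega$ and the roles. By Lemma~\ref{lem:opinion},
\[
\E[xz]=(1-\delta)\,\E|u_f|+\Pr(H\text{ is asked})\,\E[xh],
\]
and both terms are nonnegative. If the chair buys a signal, the first term is at least $(1-\delta)\mu\ge\mu^2/2$ by (F2). If she does not, she objects with $y_f=0$ by Step~2. Then $H$ is asked with probability at least $\mu/2$, and the second term is at least $\mu^2/2$. So $M_z\ge\mu^2/2$ for every type of every juror. Step~1 now applies to all of them, and in particular each buys a signal.

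\emph{Step 4: Proof of \eqref{eq:competent}.} Fix $\omega$. Let $y_i^*$ be the sign of the sum of all signals available to $i$. By symmetry and (F2), $\E[xy_i^*\mid\omega,x]\ge\mu$ for both values of $x$.

Let $N$ be the event that $i$ stops with a signal left and $y_i\ne x$. When she stops with a signal left, her posterior error is $(1-|u_i|)/2\le(1-u_i^2)/2<\mu/8$. So $\Pr(N\mid\omega)\le\mu/8$, and therefore $\Pr(N\mid\omega,x)\le\mu/4$. Outside $N$, either $y_i=y_i^*$ or $y_i=x$. Hence $xy_i\ge xy_i^*-2\cdot\ind_N$, which gives \eqref{eq:competent}.
\end{proof}

Steps~2 and~3 explain why shirking cannot persist. A shirker who trusts the tally should work in order to forecast it. A shirker who distrusts it refers the task to $H$, which makes the reference answer worth forecasting for everyone else.

We next record a concentration bound. Let $Y=\sum_{l\text{ voter}}y_l$. For any juror $i$, define
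\[
E_i=\Big\{x\sum_{l\text{ voter},\ l\ne i}y_l<\mu k/4+1\Big\}.
\]
Outside $E_i$ we have $xY\ge\mu k/4$, whatever $y_i$ is. Given $\omega$, $x$, and the roles, the opinions are independent. By \eqref{eq:competent}, the mean of the left side in $E_i$ exceeds the right side by at least $\mu k/4-3/2\ge\mu k/5$. Hoeffding's inequality gives
\begin{equation}\label{eq:tail}
\Pr(E_i\mid\omega,x,\text{roles})\le\exp(-\mu^2k/50)\le\eta .
\end{equation}
This bound is unchanged if we also condition on the signals of $i$ and of the chair.

\begin{lem}[Sincere Votes]\label{lem:vote}
With probability one, every juror votes $r_i=y_i$.
\end{lem}

\begin{proof}
Write $F(t)=\tanh(\kappa t)$ and $Z=\sum_{l\text{ voter}}r_l$. For a voter $i$, put
\[
T_i=x\left[F(Z+y_i-r_i)-F(Z)\right],
\]
and put $T_i=0$ for the other jurors. Let $Q$ be the set of voters with $r_i\ne y_i$, so that $T_i=0$ for $i\notin Q$. We first show that, in every realization,
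\begin{equation}\label{eq:pointwise}
\sum_iT_i\ge-\sum_{i\in Q}\left(\eta+\ind_{E_i}\right).
\end{equation}
Since $|(\ln F')'|\le2\kappa$, we have $|F'(t)/F'(Z)-1|\le8\kappa$ whenever $|t-Z|\le2$. By the mean value theorem, each voter satisfies
\begin{equation}\label{eq:linear}
\left|T_i-x(y_i-r_i)F'(Z)\right|\le16\kappa F'(Z)=\tfrac\mu8F'(Z).
\end{equation}
Three cases cover all realizations.
\begin{itemize}
\item If $xY<\mu k/4$, then every $E_i$ occurs, and $|T_i|\le2\kappa\le1$.
\item If $xZ>\mu k/8$, then $F'(Z)\le4\kappa\exp(-\mu^2k/512)\le4\kappa\eta$. So $|T_i|\le4F'(Z)\le\eta$.
\item If $xY\ge\mu k/4$ and $xZ\le\mu k/8$, then summing \eqref{eq:linear} gives $\sum_iT_i\ge F'(Z)(xY-xZ-\mu k/8)\ge0$.
\end{itemize}
In each case \eqref{eq:pointwise} holds.

Let $G=(1-2\delta)\ind\{\text{the chair does not object}\}$. Consider the deviation in which juror $i$, with cartel $S$, always votes her opinion and changes nothing else. It matters only when she is a voter. It is not profitable, so
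\[
\gamma\Pr(i\in Q\mid\tau_i)+\tfrac12V_S\,\E[GT_i\mid\tau_i]\le0 .
\]
Divide by $V_S/2$, which is determined by $\tau_i$ and is at most $nV_H/2$. Average over types and sum over jurors. Since $0\le G\le1$, inequalities \eqref{eq:pointwise} and \eqref{eq:tail} give
\[
\frac{2\gamma}{nV_H}\,\E|Q|\le-\E\Big[G\sum_iT_i\Big]\le2\eta\,\E|Q| .
\]
As $\gamma/(nV_H)>\eta$, we get $\E|Q|=0$. The roles are drawn independently of the messages, so the lemma follows.
\end{proof}

The fine alone is far too small to discipline a large cartel. The proof shows that insincere votes cannot, on aggregate, improve accuracy enough to pay even this fine.

\begin{thm}[Equilibrium of the Jury]\label{thm:jury}
Conditionally on any uncaptured state and on a jury being announced, the error is at most $3n^{-2}$. The expected effort cost is at most $2B+1$ for each juror's cartel and at most $\Lambda$ for the cartel of $H$.
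\end{thm}

\begin{proof}
We have $(1-\tanh t)/2\le\exp(-2t)$. By Lemma~\ref{lem:vote} and \eqref{eq:tail}, a draw with mean $g$ is therefore wrong with probability at most
\[
\eta+\exp(-\kappa\mu k/2)\le2\eta,
\]
given $\omega$, $x$, the roles, and the chair's signals. So a juror objects only if following her has error at most $2\eta$, given her information. The opinion $0$ has error at least $1/4$. Thus an objector has $y_i=\sgn u_i\ne0$ and $(1-|u_i|)/2\le2\eta$. By (F1), this is also her error given $\omega$ and her signals. The main branch therefore has error at most $2\eta$. The total error is at most $2\delta+2\eta\le3n^{-2}$.

Now let juror $i$ deviate by buying nothing, sending $y_i=r_i=0$, and not objecting. The event $E_i$ does not involve her, so the error is still at most $3n^{-2}$. Her transfer falls by at most $2B$. Her equilibrium expected effort cost is thus at most $2B+3V_H/n\le2B+1$. This cost depends on $\omega$ only through her type. The bound for $H$ follows from Lemmas~\ref{lem:solo} and \ref{lem:opinion}.
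\end{proof}

\subsection{Equilibrium Bids}

A bid can hand the decision to a small cartel, which is much less accurate than the jury. We now show that bids do little harm on average.

Let $\mathcal U$ be the event that the panel is uncaptured. At a state in $\mathcal U$, let $A$ be the set of bidders. For $i\in A$, let $\varepsilon_i$ be the conditional error if $i$ decides. Let $\varepsilon_0$ be the conditional error of the default procedure. All these continuations have positive probability at that state, because the bids may be set aside.

In equilibrium, the cartel of a sole decider solves its solo problem. A cartel with no Stage~II role buys nothing. By Lemma~\ref{lem:solo} and Theorem~\ref{thm:jury}, each cartel therefore has expected effort cost at most $\Lambda$ in each continuation.

\begin{thm}[Bids at Most Double the Error]\label{thm:bids}
In every equilibrium,
\[
\Pr(x_T\ne x,\ \mathcal U)\le2\,\E[\ind_{\mathcal U}\,\varepsilon_0].
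\]
\end{thm}

\begin{proof}
For $i\in A$, let $\varepsilon_{-i}$ be the average of $\varepsilon_l$ over $l\in A\setminus\{i\}$. If $A=\{i\}$, let $\varepsilon_{-i}=\varepsilon_0$.

Take a Stage~I type $\tau$ of a cartel $S$ for which the panel is uncaptured and $i\in S$ bids. Let $S$ withdraw this one bid and respond to every announcement as it would have done before. It saves at least $b$.

Couple the lotteries so that the announcement can change only when the bids stand and $i$ would have been drawn. Given the state, this has probability at most $1/|A|$. In that event another bidder is drawn uniformly, or the default procedure is used if there is none. The resulting announcement also occurs at that state in equilibrium, and no other cartel sees the withdrawal. So the conditional error is $\varepsilon_{-i}$. In that event the expected effort cost of $S$ is at most $\Lambda$. Its Stage~II transfer is at least $-B$, since it has at most one juror by Theorem~\ref{thm:resign}.

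The withdrawal is not profitable, so
\[
b\le V_S\,\E\big[\varepsilon_{-i}/|A|\;\big|\;\tau\big]+\Lambda+B .
\]
By Lemma~\ref{lem:solo} and the definition of $b$,
\begin{equation}\label{eq:bid}
\varepsilon_i\le\frac{C}{V_S}\le\frac12\,\E\big[\varepsilon_{-i}/|A|\;\big|\;\tau\big].
\end{equation}
The event $\mathcal U\cap\{i\in A\}$ is determined by the type of $i$'s cartel. Multiply \eqref{eq:bid} by its indicator, take expectations, and sum over $i$. With $X=\E[\ind_{\mathcal U}\sum_{i\in A}\varepsilon_i]$, we obtain
\[
X\le\frac12\,\E\Big[\ind_{\mathcal U}\sum_{i\in A}\frac{\varepsilon_{-i}}{|A|}\Big].
\]
The inner sum equals $\varepsilon_0$ if $|A|=1$, and equals $\sum_{i\in A}\varepsilon_i/|A|$ if $|A|\ge2$. Hence $X\le\frac12X+\frac12\E[\ind_{\mathcal U}\varepsilon_0]$, that is, $X\le\E[\ind_{\mathcal U}\varepsilon_0]$. The error at an uncaptured state is at most $\varepsilon_0+\sum_{i\in A}\varepsilon_i$, which completes the proof.
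\end{proof}

\section{Mechanism Performance Comparison}\label{sec:comparison}

We now bound the performance of the Referral Mechanism, and then compare it with what any mechanism can achieve.

\begin{thm}[Team Performance in Every Equilibrium]\label{thm:main}
Fix $a\in(1/2,1)$, $c>0$, and $0<V_L\le V_H$ with $c<(a-\frac12)V_H$. For all sufficiently large $n$, the Referral Mechanism is finite and exactly budget balanced, and it requires a contribution of $O(\log^3n/n)$ from each member. In every environment and every equilibrium,
\[
\Pr(x_T\ne x)=O\Big(\frac{\log n}{n}\Big),\qquad\E\sum_me_m=O(\log n).
\]
In particular, the shortfall is $R=O(\log n)$. The constants and the required size of $n$ depend only on $a,c,V_L,V_H$.
\end{thm}

\begin{proof}
Finiteness, budget balance, and the contribution \eqref{eq:D} were established in Section~\ref{sec:model}. Let $S(i)$ denote the cartel of member $i$.

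\emph{Captured panels.} Here all transfers that depend on actions are internal to $S(H)$. By bidding and solving its solo problem, this cartel can hold its expected loss to $\Lambda+\delta nV_H\le\Lambda+1$. Given its Stage~I type, its expected effort cost is therefore at most $\Lambda+1$, and the error is at most $(\Lambda+1)/(V_L|S(H)|)$. Given the partition, capture has probability at most $|S(H)|/n$. So captured panels contribute at most $(\Lambda+1)/(nV_L)$ to the error.

\emph{Uncaptured panels.} If the default procedure is a jury, then $\varepsilon_0\le3n^{-2}$ by Theorem~\ref{thm:jury}. Otherwise more than $K/2$ panelists resign, and Lemma~\ref{lem:solo} gives
\[
\varepsilon_0\le\frac{2C}{KV_L}\sum_{i\text{ resigns}}\frac1{|S(i)|}.
\]
Fix the partition. Each member $i\ne H$ is on the panel with probability $K/(n-1)$. So the members of $S(H)$ contribute at most $K/(n-1)$ to the expected sum. By Theorem~\ref{thm:resign}, a panelist $i\notin S(H)$ resigns only if her cartel has a second panelist. Given $i\in\cP$, this has probability at most $|S(i)|(K-1)/(n-2)$. The expected sum, restricted to $\mathcal U$, is therefore at most
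\[
\frac{K}{n-1}+\frac{K(K-1)}{n-2}\le\frac{K^2}{n-2}.
\]

Combining the two cases with Theorem~\ref{thm:bids} yields
\[
\Pr(x_T\ne x)\le\frac6{n^2}+\frac{4CK}{V_L(n-2)}+\frac{\Lambda+1}{nV_L},
\]
which is $O(\log n/n)$.

The total expected effort cost is at most $\Lambda+1$ for a captured panel. Otherwise it is at most $\Lambda$ with a sole decider, and at most $(2k+1)(2B+1)+\Lambda$ with a jury. Each bound is $O(\log n)$. Since $\sum_mV_m\le nV_H$, equation \eqref{eq:shortfall} gives $R=O(\log n)$.
\end{proof}

Two effects offset each other in this proof. Small cartels decide poorly, but they rarely hold two seats. Large cartels often hold two seats, but they care enough to decide well.

\begin{thm}[Limits of All Mechanisms]\label{thm:limits}
\leavevmode
\begin{enumerate}
\item Every procedure for buying signals and choosing $x_T$ has shortfall $R=\Omega(\log n)$, even if it is adaptive and all members are obedient.
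\item If $c\ge(a-\frac12)V_H$, then for every $n$ and every finite mechanism, budget balanced or not, there is an equilibrium with no effort and accuracy $1/2$. This holds in the environment with no collusion and no observations.
\end{enumerate}
\end{thm}

\begin{proof}
1) After $t$ signals, the posterior error is at least $\lambda^{-t}/2$. If $\bar t$ signals are bought on average, Jensen's inequality gives $R\ge nV_L\lambda^{-\bar t}/2+c\bar t$. According to whether $\bar t\le\frac12\log_\lambda n$ or not, this is at least $V_L\sqrt n/2$ or $\frac c2\log_\lambda n$.

2) The finite game in which effort is forbidden has a mixed equilibrium, and its accuracy is $1/2$. We show that it remains an equilibrium when effort is allowed. Let member $m$ deviate to a strategy that buys her signal with probability $p$.

Nobody else buys a signal, so $s_m$ is a fair coin independent of all other inputs to the play. Replacing $s_m$ by a private coin gives a strategy without effort that has the same expected transfer. All strategies without effort give accuracy $1/2$, so none of them has a higher expected transfer than her equilibrium strategy. The deviation thus gains nothing in transfers.

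Moreover, $\E[xx_T]=\mu\,\E[s_mx_T]\le\mu p$, since plays in which she buys no signal contribute zero. Her total gain is at most $p(V_m\mu/2-c)\le0$.
\end{proof}

Theorems~\ref{thm:main} and \ref{thm:limits} answer both key questions. Consider the least shortfall that a finite budget-balanced mechanism can guarantee over all environments and equilibria. It is $\Theta(\log n)$ if \eqref{eq:threshold} holds and $\Theta(n)$ otherwise. The same is true if collusion is ruled out. So hidden cartels change neither the threshold nor the order of the shortfall.

Without collusion, equilibrium behavior can be described exactly.

\begin{cor}[No Collusion]\label{cor:single}
Under the assumptions of Theorem~\ref{thm:main}, suppose that all cartels are singletons, with arbitrary observations. In every equilibrium, nobody resigns, bids, or objects. Every juror works and reports $y_i=r_i=s_i$. Member $H$ works with probability $n^{-2}$, and nobody else works. The error is at most $3n^{-2}$, and each member's expected payoff is at least $V_m-O(\log^3n/n)$.
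\end{cor}

\begin{proof}
Nobody resigns by Theorem~\ref{thm:resign}. A bid would give $C/V_H\le1/2$ by \eqref{eq:bid}, which contradicts $C\ge V_H$. So a jury is formed, and Lemmas~\ref{lem:opinion}--\ref{lem:vote} give $y_i=r_i=s_i$. An objection would have error $1-a>2\eta$, so nobody objects. Hence $H$ is asked with probability $\delta$. Theorem~\ref{thm:jury} bounds the error. Finally, a member loses at most $D$ in money and works with probability at most $K/(n-1)$.
\end{proof}

In the two-member game of \cite{source}, the high-valuation member works whenever the low-valuation member does. Here she almost never works, although the guarantee would be impossible without a member like her.

Independence between the cartels and the panel was used only for the counting in Theorem~\ref{thm:main}. This gives a guarantee for cartels that form after the draw.

\begin{cor}[Cartels Formed After the Draw]
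Under the assumptions of Theorem~\ref{thm:main}, let the environment depend on the announced panel. Suppose that the partition is fixed before the Stage~I messages, and that the environment remains independent of the truth, the signals, and the later lotteries. Then in every equilibrium,
\[
\Pr(x_T\ne x)\le6n^{-2}+2q,
\]
where $q$ is the probability that fewer than $K/2$ panelists are lone.
\end{cor}

\begin{proof}
The proofs in Section~\ref{sec:NE} apply conditionally on each panel. If at least $K/2=2k+1$ panelists are lone, the panel is uncaptured and $\varepsilon_0\le3n^{-2}$. At all other states, bound the errors by $1$. Now apply Theorem~\ref{thm:bids}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the binary model of decentralized IEWV, a large crowd can be nearly efficient in every equilibrium exactly when one member would work if she decided alone. When that member is known, the guarantee needs no verification and no outside money. It also survives hidden cartels of any size that form independently of the mechanism's lotteries.

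The result is asymptotic, and our constants are far too large for small teams. We also take the vanishing contribution as a condition of membership, whereas contributions in \cite{source} are voluntary. Further questions are whether the threshold persists when the motivated member is unknown, and what can be guaranteed when separate cartels can exchange signals or observe free information about the truth.

\end{document}
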